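\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\Wt}{\mathcal W_2}
\newcommand{\SBB}{\mathsf{SBB}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Benc}{\mathcal B_{\rm enc}}
\newcommand{\Bdec}{\mathcal B_{\rm dec}}
\newcommand{\Bmar}{\mathcal B_{\rm mar}}
\newcommand{\renc}{\rho_{\rm enc}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sF}{\mathsf F}
\newcommand{\sH}{\mathsf H}
\newcommand{\sJ}{\mathsf J}

\title{Global Linear Convergence of Particle Descent for Encoder and Markovian Schr\"odinger--Bass Barycenters}
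\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger--Bass Bridge (SBB) barycenters are computed by a deterministic Wasserstein gradient scheme whose convergence was left open when they were introduced. We prove that the mean-field encoder scheme converges linearly in relative entropy to the exact barycenter, from any initial law of finite entropy, with a constant step size and no injected noise. The inputs are arbitrary bounded measures, point clouds included. The result holds at every noise level once the volatility penalty exceeds a threshold, and neither the threshold nor the rate depends on the dimension, the number of inputs or their weights. We also prove dimension-free linear convergence of the Markovian scheme. For the decoder scheme, global convergence is false however large the penalty. The main proof combines the Ball--Barthe determinant inequality, a dimension-free regularity theorem for the barycenter, and a logarithmic Sobolev inequality.
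\end{abstract}

\section{INTRODUCTION}

The most common grid-free way to average probability measures is to transport a cloud of particles to each input, move every particle toward the mean of its destinations, and repeat. This is gradient descent in Wasserstein space, and it can stop at a measure that is not a barycenter. The usual global guarantees restrict the inputs to special families, assume that there are no spurious fixed points, or add noise to the particles.

Nguyen, Nguyen, Ishwar and Aeron \cite{NNIA} recently defined barycenters for the Schr\"odinger--Bass Bridge, a transport cost in which both drift and volatility are controlled. The cost has a direction, so the unknown measure may be the target of the bridges (encoder), their source (decoder), or both (symmetric and Markovian). They compute all four with a particle scheme of the kind just described and leave its convergence as an open problem.

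The problem is not a routine one. An encoder step is a step of the unregularized Wasserstein barycenter iteration for a family of hidden measures. Those measures move with the iterate, and the transport maps to them need not be continuous. We show that the scheme nevertheless finds the barycenter, and that the direction of the bridges is essential to this.

\paragraph{Main Contributions.}
\begin{itemize}
\item We prove global linear convergence of the encoder scheme for arbitrary bounded inputs when the volatility penalty $\beta$ is large (Theorem~\ref{thm:enc}). The constants depend on the inputs only through their diameter. The regularity of the optimal potentials is proved, not assumed.
\item We prove global linear convergence of the Markovian scheme (Theorem~\ref{thm:mar}). For equal weights this covers the whole range $\beta T>1$ in which the algorithm is stated in \cite{NNIA}.
\item We show that the decoder scheme can converge to a non-minimizer from a uniform initial law, for every $\beta T\ge1$ (Proposition~\ref{prop:dec}).
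\end{itemize}

\section{RELATED WORK}

\paragraph{Free-support Wasserstein barycenters.}
The fixed-point iteration of \cite{ABCM,ZP} for the barycenter of \cite{AC} converges along subsequences to Karcher means, which need not be barycenters. Linear rates are known for Gaussian inputs \cite{CMRS,ACGS,Afham}. Backhoff-Veraguas et al.\ \cite{BFRT} obtain rates for a stochastic version under an assumed error bound. Mirror descent on densities \cite{XZC} handles general inputs at a sublinear rate.

\paragraph{Entropic barycenters and proximal schemes.}
The closest result to Theorem~\ref{thm:enc} is due to Chizat \cite{Chi23}, who proves exponential convergence of a noisy, continuous-time mean-field dynamics to the doubly regularized barycenter; see \cite{CV} for a dual algorithm. We borrow the comparison with a proximal Gibbs measure from the analysis of such dynamics \cite{NWS,Chi22}. Discrete schemes with one proximal entropy step per iteration converge linearly under strong convexity or logarithmic Sobolev inequalities \cite{SKL,Luu,LMSS}, and our proof of Theorem~\ref{thm:mar} is in their spirit. The encoder scheme averages $N$ different proximal steps, which these results do not cover.

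\paragraph{Schr\"odinger--Bass Bridge and analytic tools.}
The pairwise theory is due to \cite{HLMPT,HPT}. The dual ascent analyzed in \cite{HPT} solves a single bridge, which is the inner problem here. Our entropy estimate uses the Ball--Barthe inequality \cite{Bar} and the determinant deficit from Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality \cite{CE}. Dimension-free Schauder estimates in the Hilbert--Schmidt norm go back to \cite{PZ}; we prove the version that we need.

\section{THE SCHR\"ODINGER--BASS BRIDGE AND THE PARTICLE SCHEME}

Fix $\beta,\eps,T>0$ and write $H$ for relative entropy. For $\mu,\nu\in\Ptwo(\R^d)$ we use the static form of the cost \cite{HPT,NNIA},
\begin{equation}\label{eq:static}
\SBB(\mu,\nu)=\inf\Big\{\eps\,\E H\big(\Law(Y|X)\,\big|\,\mathcal N(X,\eps TI)\big)+\tfrac\beta2\E|Y-Z|^2\Big\}.
\end{equation}
The infimum runs over \emph{admissible triples}: $X\sim\mu$, $Z\sim\nu$ and $Y\in L^2$ with $\E[Y|X]=\E[Z|X]$. Given positive weights $\lambda_i$ that sum to one, the objectives of \cite{NNIA} are
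\begin{gather*}
\Benc(\rho)=\sum_{i=1}^N\lambda_i\SBB(\mu_i,\rho),\qquad
\Bdec(\rho)=\sum_{i=1}^N\lambda_i\SBB(\rho,\mu_i),\\
\Bmar(\rho)=\lambda_1\SBB(\mu_1,\rho)+\lambda_2\SBB(\rho,\mu_2).
\end{gather*}
Each has a minimizer in $\Ptwo(\R^d)$ \cite[Theorem 4.1]{NNIA}.

\paragraph{Units.}
The main results are stated in the original units. In the rest of this section and in all proofs, we measure length in units of $\sqrt{\eps/\beta}$ and cost in units of $\eps$. This replaces $(\beta,\eps,T)$ by $(1,1,\theta)$. For a step size $\eta$ we set
\[
\theta=\beta T,\qquad \omega=1/\theta,\qquad s=\eta\beta,\qquad q(x)=|x|^2/2,\qquad \gamma_y=\mathcal N(y,\theta I).
\]
A set of diameter $R$ in the original units has diameter $r\sqrt\theta$ in the new ones, where $r=R/\sqrt{\eps T}$.

\paragraph{Dual potentials.}
For a convex function $g:\R^d\to\R$ with conjugate $g^*$, define
\[
\Phi_g(y)=q(y)+\log\int e^{g-q}\,d\gamma_y,\qquad v_g=q-\Phi_g^*,\qquad
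\kappa^g_y(dw)\propto e^{g(w)-(1+\omega)q(w)+\omega y\cdot w}\,dw.
\]
We consider only $g$ with $\Phi_g\not\equiv\infty$, and $\kappa_y^g$ is a probability measure whenever $\Phi_g(y)<\infty$. By \cite[Theorem 3.1]{HPT}, after rescaling, the infimum in \eqref{eq:static} is attained and
\begin{equation}\label{eq:dual}
\SBB(\mu,\nu)=\max_{g\text{ convex},\ g^*\in L^1(\nu)}\Big\{\int(q-g^*)\,d\nu-\int v_g\,d\mu\Big\}.
\end{equation}
The maximizer $g$ is unique up to a constant. Put $y=\nabla\Phi_g^*$. The optimal endpoints are generated through a hidden state $W$:
\begin{equation}\label{eq:system}
X\sim\mu,\qquad \Law(W|X)=\kappa^g_{y(X)},\qquad Z=\nabla g(W).
\end{equation}
The maps $y$ and $\nabla g^*$ are called $Y_0$ and $Y_T$ in \cite{NNIA}.

\paragraph{Update rules.}
Let $Z\sim\rho^k$, and let $g_i,y_i$ belong to the $i$-th bridge in the objective. Algorithm~1 of \cite{NNIA} sets $\rho^{k+1}=\Law(Z^+)$, where
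\begin{align}
\text{encoder:}\quad &Z^+=(1-s)Z+s\textstyle\sum_i\lambda_i\nabla g_i^*(Z),\label{eq:enc}\\
\text{Markovian:}\quad &Z^+=Z-s\lambda_1\big(Z-\nabla g_1^*(Z)\big)+s\lambda_2\big(Z-y_2(Z)\big),\label{eq:mar}\\
\text{decoder:}\quad &Z^+=Z+s\textstyle\sum_i\lambda_i\big(Z-y_i(Z)\big).\label{eq:dec}
\end{align}
Pairwise bridges are solved exactly throughout. The \emph{mean-field scheme} is this iteration started from a density. When $\rho^k$ is a particle cloud, $g_i^*$ is not differentiable at its atoms, and we use the subgradient $\E[W_i|Z]$. This is the cell centroid familiar from Lagrangian schemes \cite{LMSSt}.

\section{GLOBAL CONVERGENCE OF THE ENCODER SCHEME}

Let $\bar m=\sum_i\lambda_i\int x\,d\mu_i$. We say that $\rho\in\Ptwo(\R^d)$ has \emph{finite entropy} if it has a density and $\int\rho\log\rho<\infty$.

\begin{theorem}[Encoder scheme]\label{thm:enc}
There is a universal constant $C$ with the following property. Suppose that the support of each $\mu_i$ has diameter at most $R$, and put
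\[
K=\exp\Big(C\Big(1+\frac{R^2}{\eps T}\Big)\Big).
\]
Let $\beta T\ge K$ and $0<\eta\le1/\beta$. Then $\Benc$ has a unique minimizer $\renc$, which has a positive $C^2$ density. For every $\rho^0$ of finite entropy and mean $\bar m$, the iterates of \eqref{eq:enc} satisfy
\begin{equation}\label{eq:main}
\boxed{H(\rho^k|\renc)\le K\Big(1-\frac{\eta}{KT}\Big)^kH(\rho^0|\renc).}
\end{equation}
Moreover $\Wt^2(\rho^k,\renc)\le K\eps T\,H(\rho^k|\renc)$. The quantity $H(\rho^0|\renc)$ is finite, and it is at most $K$ for $\rho^0=\mathcal N(\bar m,\eps TI)$.
\end{theorem}

The condition on the mean is only a normalization. For any other initial mean, \eqref{eq:main} holds for the iterates translated to have mean $\bar m$, and the error in the mean is multiplied by exactly $1-\eta/T$ at each step (Appendix~\ref{app:pair}).

\begin{corollary}[Particle scheme]\label{cor:particles}
In the setting of Theorem~\ref{thm:enc}, start the encoder scheme from $M$ independent samples of $\mathcal N(\bar m,\eps TI)$. Almost surely, for every $k$, the resulting particle clouds satisfy
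\[
\limsup_{M\to\infty}\Wt^2(\rho^k_M,\renc)\le K^3\eps T\Big(1-\frac{\eta}{KT}\Big)^k .
\]
\end{corollary}

The proofs are in Appendix~\ref{app:enc}. The key ingredient is a lower bound for the Jacobian of one step. Ordinary concavity of $\log\det$ loses a fixed amount even at the barycenter, because the maps to the hidden measures differ from one another. We use instead
\begin{equation}\label{eq:BB}
\log\det\Big((1-s)I+s\sum_i\lambda_iA_i^{1/2}B_i^{-1}A_i^{1/2}\Big)\ge-s\sum_i\lambda_i\Tr(A_i\log B_i),
\end{equation}
which holds for positive definite matrices with $\sum_i\lambda_iA_i=I$. We take $A_i$ to be the Jacobians of the maps at the barycenter, so that \eqref{eq:BB} is an equality there. An integration by parts turns the right side into a Fisher information and a deficit of favorable sign. The deficit absorbs the errors caused by the roughness of the iterate.

\section{THE MARKOVIAN AND DECODER SCHEMES}

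The Markovian objective has a single encoder term. This permits a shorter argument, and $\beta T\ge1$ suffices when $\lambda_2\le\lambda_1$.

\begin{theorem}[Markovian scheme]\label{thm:mar}
Let $\mu_1\in\Ptwo(\R^d)$, and let the support of $\mu_2$ have diameter at most $R$. Put $r=R/\sqrt{\eps T}$, $b=\lambda_2/\lambda_1$ and $K_b=\exp(C(1+b)(1+r^2))$, with $C$ universal. Suppose that
\[
\beta T\ge\max\{1,\ 2(b-1)(1+2r^2)\},\qquad 0<\eta\le1/\beta .
\]
For every absolutely continuous $\rho^0\in\Ptwo(\R^d)$, the iterates of \eqref{eq:mar} satisfy
\[
\boxed{\Bmar(\rho^k)-\min\Bmar\le\Big(1-\frac{\lambda_1\eta}{K_bT}\Big)^k\big(\Bmar(\rho^0)-\min\Bmar\big),}
\]
and they converge linearly in $\Wt$ to a minimizer.
\end{theorem}

Without an encoder term there is no such theorem.

\begin{proposition}[Decoder scheme]\label{prop:dec}
There is a universal constant $n$ with the following property. Let $d=1$ and $a=n\sqrt{\eps T}$, and let every input equal
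\[
\mu=(1-n^{-6})\delta_0+\tfrac12n^{-6}(\delta_a+\delta_{-a}).
\]
Let $\rho^0$ be any symmetric law on $[-\sqrt{\eps T}/n,\sqrt{\eps T}/n]$, for instance the uniform law. For all $\beta T\ge1$ and $0<\eta\le1/\beta$, the iterates of \eqref{eq:dec} converge to $\delta_0$, and $\delta_0$ does not minimize $\Bdec$.
\end{proposition}

Both results are proved in Appendix~\ref{app:other}.

\section{CONCLUSION}

For bounded inputs and large $\beta$, the encoder and Markovian schemes converge globally at dimension-free linear rates, while the decoder scheme does not. We have not settled the symmetric scheme, or the encoder scheme below the threshold of Theorem~\ref{thm:enc}. That threshold is not claimed to be sharp, and it is much larger than the values used in the experiments of \cite{NNIA}. Corollary~\ref{cor:particles} gives no rate in the number of particles, and the effect of inexact pairwise solvers remains to be quantified.

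\begin{thebibliography}{99}\small
\bibitem{Afham} A. Afham. Projected Riemannian gradient descent for the Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.
\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{ACGS} J. Altschuler, S. Chewi, P. Gerber and A. Stromme. Averaging on the Bures--Wasserstein manifold: dimension-free convergence of gradient descent. \emph{NeurIPS}, 2021.
\bibitem{ABCM} P. \'Alvarez-Esteban, E. del Barrio, J. Cuesta-Albertos and C. Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.} 441, 2016.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{BFRT} J. Backhoff-Veraguas, J. Fontbona, G. Rios and F. Tobar. Stochastic gradient descent for barycenters in Wasserstein space. arXiv:2201.04232.
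\bibitem{Bar} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.
\bibitem{BP} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
\bibitem{CMRS} S. Chewi, T. Maunu, P. Rigollet and A. Stromme. Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{COLT}, 2020.
\bibitem{Chi22} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{Chi23} L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844, 2023.
\bibitem{CV} L. Chizat and T. Va\v{s}kevi\v{c}ius. Computational guarantees for doubly entropic Wasserstein barycenters via damped Sinkhorn iterations. arXiv:2307.13370, 2023.
\bibitem{CE} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161, 2002.
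\bibitem{HPT} M. Hasenbichler, G. Pammer and S. Thonhauser. A weak transport approach to the Schr\"odinger--Bass bridge. arXiv:2604.02312, 2026.
\bibitem{HLMPT} P. Henry-Labord\`ere, G. Loeper, O. Mazhar, H. Pham and N. Touzi. Bridging Schr\"odinger and Bass: a semimartingale optimal transport problem with diffusion control. arXiv:2603.27712, 2026.
\bibitem{LMSS} R.-A. Lascu, M. Majka, D. \v{S}i\v{s}ka and \L. Szpruch. Linear convergence of proximal descent schemes on the Wasserstein space. arXiv:2411.15067, 2024.
\bibitem{LMSSt} H. Leclerc, Q. M\'erigot, F. Santambrogio and F. Stra. Lagrangian discretization of crowd motion and linear diffusion. \emph{SIAM J. Numer. Anal.} 58, 2020.
\bibitem{Luu} H. P. H. Luu, H. Yu, B. Williams, P. Mikkola, M. Hartmann, K. Puolam\"aki and A. Klami. Non-geodesically-convex optimization in the Wasserstein space. arXiv:2406.00502, 2024.
\bibitem{McC} R. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
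\bibitem{NNIA} N.-H. Nguyen, T. Nguyen, P. Ishwar and S. Aeron. Schr\"odinger--Bass bridge barycenter models for measure-valued data. arXiv:2610.29227, 2026.
\bibitem{NWS} A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{PZ} E. Priola and L. Zambotti. New optimal regularity results for infinite-dimensional elliptic equations. \emph{Boll. Unione Mat. Ital.} 3-B, 2000.
\bibitem{SKL} A. Salim, A. Korba and G. Luise. The Wasserstein proximal gradient algorithm. \emph{NeurIPS}, 2020.
\bibitem{XZC} P. Xu, C. Zhu and X. Chen. A unified approach for computing Wasserstein barycenters of discrete and continuous measures. arXiv:2605.11270, 2026.
\bibitem{ZP} Y. Zemel and V. Panaretos. Fr\'echet means and Procrustes analysis in Wasserstein space. \emph{Bernoulli} 25, 2019.
\end{thebibliography}

\appendix

\section{PROPERTIES OF THE PAIRWISE BRIDGE}\label{app:pair}

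Throughout the appendices $\theta\ge1$. The substitution $w=w'+\omega y/(1+\omega)$ gives
\[
\Phi_g(y)=\frac{q(y)}{1+\omega}+\log\int\exp\Big(g\big(w'+\tfrac{\omega y}{1+\omega}\big)-(1+\omega)q(w')\Big)dw'+\text{const}.
\]
The logarithm is convex and lower semicontinuous in $y$. Hence $\nabla\Phi_g^*$ is defined everywhere and is $(1+\omega)$-Lipschitz.

\begin{lemma}[Duality gap]\label{lem:gap}
Let $(X,Y,Z)$ be an admissible triple of finite cost, and let $g^*(Z)\in L^1$. Let $y=y(X)\in L^2$ be any function with $\Phi_g(y)\in L^1$, and put $W=Y-X+y$. The cost of the triple equals
\begin{multline}\label{eq:gap}
\E(q-g^*)(Z)-\E\big[(\Phi_g-q)(y)+q(X-y)\big]\\
+\E H\big(\Law(W|X)\,|\,\kappa^g_y\big)+\E\big[g(W)+g^*(Z)-W\cdot Z\big].
\end{multline}
The last two terms are nonnegative. The first bracket is at least $v_g(X)$, with equality for $y=\nabla\Phi_g^*(X)$.
\end{lemma}

\begin{proof}
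Since $\E[Z-Y|X]=0$, the cost is $\E H(\Law(W|X)|\gamma_y)+\E q(Z-W)-\E q(X-y)$. Substitute $\log(d\kappa_y^g/d\gamma_y)=g-q-(\Phi_g-q)(y)$. The variable $g(W)$ is integrable by the entropy inequality and the convexity of $g$. The remaining claims follow from the Fenchel--Young inequality.
\end{proof}

For primal and dual optimizers the last two terms vanish, which gives \eqref{eq:system}. Write $m(x)=\E[Z|X=x]$ and $\bar w(x)=\E[W|X=x]$. Then $\bar w=m-x+y$, and integration by parts under $\kappa^g_y$ gives $m=(1+\omega)\bar w-\omega y$. Therefore
\begin{equation}\label{eq:means}
y=x-\omega(m-x),\qquad \bar w=\theta x-(\theta-1)y.
\end{equation}

\begin{lemma}[One-sided expansions]\label{lem:semi}
Let $(X,W,Z)$ be the optimal system \eqref{eq:system} for $(\mu,\nu)$. For any $Z'\in L^2$ coupled with it, and any $\Delta=\Delta(X)\in L^2$,
\begin{align}
\SBB(\mu,\Law Z')&\le\SBB(\mu,\nu)+\E q(Z'-W)-\E q(Z-W),\label{eq:semiT}\\
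\SBB(\Law(X+\Delta),\nu)&\le\SBB(\mu,\nu)-\E(X-y(X))\cdot\Delta+\omega\E q(\Delta).\label{eq:semiS}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:semiT}, put $\Gamma=Z'-Z$ and $\bar\Gamma=\E[\Gamma|X]$, and use the triple $(X,Y+\bar\Gamma,Z')$. Its cost exceeds $\SBB(\mu,\nu)$ by
\[
\E\big[\omega(m-X)\cdot\Gamma+\omega q(\bar\Gamma)+(Z-Y)\cdot\Gamma+q(\Gamma-\bar\Gamma)\big]\le\E\big[(Z-W)\cdot\Gamma+q(\Gamma)\big],
\]
where we used \eqref{eq:means} and $\omega\le1$. For \eqref{eq:semiS}, use $(X+\Delta,Y,Z)$. Replacing $\gamma_X$ by $\gamma_{X+\Delta}$ changes the entropy term by $\omega\E[q(\Delta)-(m-X)\cdot\Delta]$. Conditioning on $X+\Delta$ in place of $X$ can only lower it, by convexity.
\end{proof}

\paragraph{Translations.}
Translating $(Y,Z)$ by a vector $e$ changes the cost of every admissible triple by the same amount. Thus $\SBB(\mu,\nu)$ equals $\omega q(\E Z-\E X)$ plus the cost between the centered laws. Moreover, $Z-W=Z-Y+\omega(m-X)$ has mean $\omega(\E Z-\E X)$, and it changes only by a constant when $\mu$ or $\nu$ is translated. Hence, under \eqref{eq:enc}, the centered iterates follow the scheme for the centered inputs, and $\E Z^+-\bar m=(1-s\omega)(\E Z-\bar m)$.

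\paragraph{Two facts from the literature.}
First, let $\pi\propto e^{-V-F}$, where $V$ is $\alpha$-strongly convex and $F$ is $L$-Lipschitz. Then $\pi$ is the image of the standard Gaussian under a map with Lipschitz constant $c_\pi=\alpha^{-1/2}\exp(L^2/(2\alpha)+2L/\sqrt\alpha)$ \cite[Theorem 1.4]{BP}. The Gaussian logarithmic Sobolev and Talagrand inequalities therefore give
\begin{equation}\label{eq:LSI}
H(\nu|\pi)\le\frac{c_\pi^2}2\int\Big|\nabla\log\frac{\nu}{\pi}\Big|^2d\nu,\qquad \Wt^2(\nu,\pi)\le2c_\pi^2H(\nu|\pi).
\end{equation}

Second, let $\rho$ have a density and let $\varphi$ be convex. The law $\kappa=(\nabla\varphi)_\#\rho$ has a density if and only if the Alexandrov Hessian $D^2\varphi$ is invertible $\rho$-a.e. In that case, $\rho$-a.e.,
\begin{equation}\label{eq:MA}
\rho=\kappa(\nabla\varphi)\det D^2\varphi,\qquad D^2\varphi^*(\nabla\varphi)=(D^2\varphi)^{-1}.
\end{equation}
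See \cite[Section 4 and Appendix]{McC} and \cite[Lemma 5.5.3]{AGS}.

\section{PROOFS FOR THE ENCODER SCHEME}\label{app:enc}

We may assume that the inputs and iterates are centered; every minimizer is then centered. Put $\delta=\sqrt\omega$. In this appendix $C$ denotes universal constants, and $K$ denotes constants bounded by $\exp(C(1+r^2))$. Both may change from line to line. The assumption on $\beta T$ makes $K\delta$ as small as needed for each of the finitely many constants that occur. We write $\|\cdot\|_F$ for the Frobenius norm.

\subsection{The hidden laws}

Consider the bridge from an input $\mu$ to a centered law. By \eqref{eq:means}, $\E y(X)=0$. Since $y$ is $2$-Lipschitz, $|\omega y|\le2r\delta$ on the support of $\mu$. Let $\Lambda(x)$ be the logarithm of the normalizing constant of $\kappa^g_{y(x)}$. It is continuous, because $\Phi_g(y(x))=x\cdot y(x)-\Phi_g^*(x)$. The law $\kappa$ of $W$ and the law $\pi_w$ of $X$ given $W=w$ are
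\begin{equation}\label{eq:hidden}
\kappa=e^{g-(1+\omega)q+\ell},\qquad
\pi_w=e^{\omega y\cdot w-\Lambda-\ell(w)}\mu,\qquad
\ell(w)=\log\int e^{\omega y\cdot w-\Lambda}\,d\mu .
\end{equation}
The derivatives of $\ell$ are the cumulants of $\omega y$ under $\pi_w$. Consequently
\begin{equation}\label{eq:ell}
|\nabla\ell|\le2r\delta,\qquad \|D^j\ell\|_F\le K\delta^j\quad(j=2,3,4).
\end{equation}

\begin{lemma}\label{lem:fixed}
Every minimizer $\rho_*$ of $\Benc$ has finite entropy and is a fixed point of \eqref{eq:enc}.
\end{lemma}

\begin{proof}
Bounding $g$ below by a tangent plane shows that $\kappa^g_y\le((1+\omega)/2\pi)^{d/2}$. So the hidden laws $\kappa_i$ of $\rho_*$ have bounded densities. The coupling $(W_i,Z)$ is optimal for $\Wt$, and \eqref{eq:semiT} gives
\[
0\le\Benc(\rho)-\Benc(\rho_*)\le\tfrac12\sum_i\lambda_i\big[\Wt^2(\kappa_i,\rho)-\Wt^2(\kappa_i,\rho_*)\big]
\]
for every $\rho$. Thus $\rho_*$ is the Wasserstein barycenter of measures with bounded densities, and it has a bounded density by \cite[Theorem 5.1]{AC}. Taking $Z'=\sum_i\lambda_i\nabla g_i^*(Z)$ in \eqref{eq:semiT} gives $0\le-\E q(Z'-Z)$, so $Z'=Z$.
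\end{proof}

Fix a minimizer $\rho_*$. We mark the objects $\ell_i,y_i,\bar w_i,\Lambda_i,\pi_{i,w}$ of its bridges with a hat.

\subsection{A regular reference system}

\begin{proposition}\label{prop:ref}
There are functions $u_i$ with $\sum_i\lambda_iu_i=0$ and a probability density $\hat\rho=e^p$, with $p\in C^2$, that have the following properties. Put $S_i=\mathrm{id}-\nabla u_i$, $A_i=DS_i$ and $\hat g_i=(q-u_i)^*$. Then
\begin{gather}
(S_i)_\#\hat\rho=\hat\kappa_i\propto e^{\hat g_i-(1+\omega)q+\hat\ell_i},\label{eq:ref1}\\
\|A_i(z)-I\|_F\le K\delta,\qquad\|A_i(z)-A_i(z')\|_F\le K\delta|z-z'|,\label{eq:ref2}\\
|\nabla(p+\omega q)|\le(2r+1)\delta,\qquad\|D^2p\|_{\rm op}\le K\delta.\label{eq:ref3}
\end{gather}
\end{proposition}

\begin{proof}
Let $L=\Delta-\omega z\cdot\nabla$, let $\mathcal R(E)=\log\det(I-E)+\Tr E$, and define
\[
Q_i(u)=\hat\ell_i(z-\nabla u)-(1+\omega)q(\nabla u)+\mathcal R(D^2u).
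\]
If $\|D^2u_i\|_F\le1/2$, then $\hat g_i\circ S_i=q-z\cdot\nabla u_i+u_i$, and so
\[
\big(\hat g_i-(1+\omega)q+\hat\ell_i\big)\circ S_i+\log\det A_i=-\omega q+(1-L)u_i+Q_i(u_i).
\]
It suffices to solve, modulo constants,
\begin{equation}\label{eq:fp}
u_i=(1-L)^{-1}\big(\bar Q-Q_i(u_i)\big),\qquad \bar Q=\sum_j\lambda_jQ_j(u_j),
\end{equation}
and to put $p=-\omega q+\bar Q+\text{const}$. We use the seminorms
\[
\|u\|_*=\|\nabla u\|_\infty+\|D^2u\|_{C^{2,1/2}},\qquad\|f\|_\circ=\|\nabla f\|_{C^{1,1/2}}.
\]
The values of $D^2u$ carry the Frobenius norm, and further derivatives are measured along unit directions.

\emph{Linear estimate.} We claim that $\|(1-L)^{-1}f\|_*\le C\|f\|_\circ$. We have $(1-L)^{-1}=\int_0^\infty e^{-t}P_t\,dt$, where $P_tf(z)=\E f(e^{-\omega t}z+a_t\mathcal G)$, $\mathcal G$ is standard Gaussian, and $a_t^2=(1-e^{-2\omega t})/\omega$. Note that $a_t\le\sqrt{2t}$ and $e^{-\omega t}/a_t\le(2t)^{-1/2}$.

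An $\alpha$-H\"older function is uniformly within $[f]_\alpha a_t^\alpha$ of a function with Lipschitz constant $[f]_\alpha a_t^{\alpha-1}$. By the Gaussian Poincar\'e inequality, $f(e^{-\omega t}z+a_t\mathcal G)$ therefore has standard deviation at most $2[f]_\alpha a_t^\alpha$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give
\[
\|D^jP_tf\|_F\le Ct^{(\alpha-j)/2}[f]_\alpha,\qquad j\in\{2,3\},\quad\alpha\in\{\tfrac12,1\}.
\]
For a unit vector $e$ we have $\partial_eP_t=e^{-\omega t}P_t\partial_e$, which also gives $|\nabla P_tf|\le\|\nabla f\|_\infty$. Apply the bound with $\alpha=1$ to $f$ and $\partial_ef$, and with $\alpha=1/2$ to $\partial_e\partial_{e'}f$. Integration in $t$ controls all the supremum norms in $\|\cdot\|_*$. The increment of the top derivative over a distance $h$ is at most $C\|f\|_\circ$ times
\[
\int_0^{h^2}t^{-3/4}dt+h\int_{h^2}^\infty t^{-5/4}dt=8h^{1/2}.
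\]
This proves the claim.

\emph{Contraction.} By \eqref{eq:ell}, $\|Q_i(0)\|_\circ\le K\delta$. We have $\mathcal R(E)=-\sum_{j\ge2}\Tr(E^j)/j$, and $|\Tr(E_1\cdots E_j)|\le\prod_l\|E_l\|_F$ for $j\ge2$. The product and chain rules then give
\[
\|Q_i(u)-Q_i(u')\|_\circ\le\big(K\delta+C\|u\|_*+C\|u'\|_*\big)\|u-u'\|_*
\]
whenever $\|u\|_*$ and $\|u'\|_*$ are below a universal constant. So the right side of \eqref{eq:fp} is a contraction of a ball $\{\max_i\|u_i\|_*\le K\delta\}$. Its fixed point satisfies \eqref{eq:ref2}, $\|\bar Q\|_\circ\le K\delta$ and $|\nabla\bar Q|\le2r\delta+K\delta^2$. The last two bounds give \eqref{eq:ref3}.
\end{proof}

\subsection{The entropy inequality for one step}

Let $\rho$ be centered and of finite entropy, and let $Z\sim\rho$. For the bridge from $\mu_i$ to $\rho$, put
\begin{gather*}
W_i=\nabla g_i^*(Z),\qquad U_i=S_i^{-1}(W_i)=\nabla\hat g_i(W_i),\qquad \nu_i=\Law U_i,\qquad\chi_i=\ell_i-\hat\ell_i,\\
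\xi_i=Z-U_i,\qquad\zeta_i=S_i(Z)-W_i,\qquad h_i=\nabla\chi_i(W_i),\qquad\sigma_i=\xi_i+h_i .
\end{gather*}
We write $\bar\xi,\bar\zeta,\bar h$ for the $\lambda$-weighted averages over $i$, and $\langle F\rangle=\sum_i\lambda_i\E F_i$. Set
\[
\sD=\langle|\xi|^2\rangle,\qquad\sH=\sum_i\lambda_iH(\nu_i|\hat\rho).
\]
Both are finite. By \eqref{eq:hidden}, Proposition~\ref{prop:ref} and $\sum_i\lambda_iS_i=\mathrm{id}$,
\begin{equation}\label{eq:score}
Z^+=Z-s\bar\zeta,\qquad|\zeta_i-\xi_i|\le K\delta|\xi_i|,\qquad\nabla\log\frac{\nu_i}{\hat\rho}(U_i)=A_i(U_i)\sigma_i .
\end{equation}

\begin{proposition}\label{prop:step}
Let $\rho^+=\Law Z^+$ and $0\le t\le\delta$. Let $e_i$ be bounded $C^1$ vector fields with $\sum_i\lambda_ie_i=0$ and $\|De_i\|_F\le\delta$. With $e_i$ and $De_i$ evaluated at $Z$,
\begin{multline}\label{eq:step}
\frac{H(\rho^+|\hat\rho)-H(\rho|\hat\rho)}s+t\big(H(\rho|\hat\rho)-\sH\big)\\
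\le-\langle\sigma\cdot(\xi+e)\rangle+K\big\langle\delta(|\xi|^2+|h|^2+|e|^2)+\|De\|_F^2\big\rangle .
\end{multline}
In particular, $\rho^+$ has finite entropy.
\end{proposition}

\begin{proof}
Write $A_i=A_i(Z)$, $A_i'=A_i(U_i)$, $G_i=D^2g_i(W_i)$ and $B_i=A_i^{1/2}G_iA_i^{1/2}$.

\emph{Step 1: the Jacobian.} By \eqref{eq:MA}, $\rho^+$ has a density, and the left side of \eqref{eq:step} is the expectation of
\begin{multline*}
\Xi=-\frac1s\Big[\log\det\Big((1-s)I+s\sum_i\lambda_iG_i^{-1}\Big)+p(Z^+)-p(Z)\Big]\\
-t\sum_i\lambda_i\big[\log\det(G_iA_i')+p(Z)-p(U_i)\big].
\end{multline*}
To prove \eqref{eq:BB}, let $v$ be a unit eigenvector of the matrix on its left side, and expand each $A_i^{1/2}v$ in an eigenbasis of $B_i$. Since $\sum_i\lambda_i|A_i^{1/2}v|^2=1$, concavity shows that the logarithm of the eigenvalue is at least $-s\sum_i\lambda_iv^\top A_i^{1/2}(\log B_i)A_i^{1/2}v$. Summing over an eigenbasis gives \eqref{eq:BB}. Together with \eqref{eq:ref3}, it yields
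\begin{multline}\label{eq:Xi}
\Xi\le\sum_i\lambda_i\Big[\Tr(A_i\log B_i)-t\log\det(G_iA_i')+\Tr De_i\\
+\nabla p(Z)\cdot(\zeta_i-t\xi_i+e_i)+K\delta|\xi_i|^2\Big].
\end{multline}
The terms involving $e_i$ that we have inserted sum to zero.

\emph{Step 2: comparison with a divergence.} Fix $i$ and drop it from the notation. Let $\Psi(B)=\Tr(B-I-\log B)\ge0$, abbreviated to $\Psi$. The scalar bound $x-1-\log x\ge\frac14\min\{|x-1|,|x-1|^2\}$ gives $\|B-I\|_F\le C(\sqrt\Psi+\Psi)$. The same bound holds for $AG-I=A^{1/2}(B-I)A^{-1/2}$. By \eqref{eq:ref2}, $\|A-A'\|_F\le K\delta\min\{1,|\xi|\}$. Hence
\[
\|A-A'\|_F\big(\|B-I\|_F+\|AG-I\|_F\big)\le K\delta(|\xi|^2+\Psi).
\]
We now treat the three matrix terms in \eqref{eq:Xi}. Since $A\succeq I/2$,
\[
\Tr(A\log B)\le\Tr\big(A(AG-I)\big)-\tfrac12\Psi\le\Tr\big(A'(AG-I)\big)-\tfrac12\Psi+K\delta(|\xi|^2+\Psi).
\]
With $E=A^{-1/2}A'A^{-1/2}$, we have the identity
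\[
\Tr(GA'-I)-\log\det(GA')=\Psi+\Tr\big((B-I)(E-I)\big)+\Psi(E).
\]
As $t\le\delta$, it gives
\[
-t\log\det(GA')\le-t\Tr(GA'-I)+K\delta(|\xi|^2+\Psi).
\]
Finally, $GA'-I=(GA-I)A^{-1}A'+(A^{-1}A'-I)$ and $\|De\|_F\le\delta$, so
\[
\Tr De\le\Tr(De\,GA')+\tfrac18\Psi+K\delta(|\xi|^2+\Psi)+K\|De\|_F^2 .
\]
When the three bounds are added, the coefficient of $\Psi$ is negative, and we discard that term.

Define $P=S-t\,\mathrm{id}+e$ and
\[
V(u)=P\big(\nabla g(S(u))\big)-S(u)+tu .
\]
Then $V(U)=\zeta-t\xi+e$, and the pointwise divergence of $V$ is
\[
\dv V(U)=\Tr\big(A'(AG-I)\big)-t\Tr(GA'-I)+\Tr(De\,GA').
\]
Replacing $\nabla p(Z)$ by $\nabla p(U)$ in \eqref{eq:Xi}, using \eqref{eq:ref3}, we obtain
\begin{equation}\label{eq:Xi2}
\Xi\le\sum_i\lambda_i\Big[(\dv V_i+\nabla p\cdot V_i)(U_i)+K\delta(|\xi_i|^2+|e_i|^2)+K\|De_i\|_F^2\Big].
\end{equation}

\emph{Step 3: integration by parts.} The density $\nu$ is positive and locally Lipschitz, and $V$ and $\nabla\log\nu$ belong to $L^2(\nu)$. Define $V_n$ by replacing $g$ with a mollification $g_n$. Then $V_n\to V$ almost everywhere and locally boundedly, and $\dv V_n\to\dv V$ almost everywhere.

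The symmetric part of $A'DP$ is positive semidefinite, so $\Tr(DP\,D^2g_n\,A')\ge0$ and $\dv V_n\ge-2d$. For a smooth cutoff $\phi\ge0$ we have $\int\phi\,\dv V_n\,d\nu=-\int V_n\cdot\nabla(\phi\nu)$. Apply Fatou's lemma as $n\to\infty$, and again as $\phi\uparrow1$ with $\|\nabla\phi\|_\infty\to0$. This gives $\int\dv V\,d\nu\le-\int V\cdot\nabla\log\nu\,d\nu$. By \eqref{eq:score},
\[
\E(\dv V+\nabla p\cdot V)(U)\le-\E\,A'\sigma\cdot(\zeta-t\xi+e)
\le-\E\,\sigma\cdot(\xi+e)+K\delta\,\E(|\xi|^2+|h|^2+|e|^2).
\]
Taking expectations in \eqref{eq:Xi2} completes the proof.
\end{proof}

\begin{corollary}\label{cor:ident}
The minimizer $\rho_*$ equals $\hat\rho$, and its hidden laws are the $\hat\kappa_i$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:step} to $\rho_*$ with $t=0$ and $e_i=0$. Here $h_i=0$, and $\rho^+=\rho_*$ by Lemma~\ref{lem:fixed}. Thus $0\le-(1-K\delta)\sD$, so $Z=U_i$. This means that $\nabla g_i=\nabla\hat g_i$ almost everywhere. Hence $\kappa_i=\hat\kappa_i$ and $Z=U_i\sim\hat\rho$.
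\end{proof}

\subsection{The interaction term}

For a general $\rho$ the functions $\chi_i$ do not vanish. We compensate for them by adding a term to the entropy. Fix $i$ and drop it from the notation. For $\kappa'\in\Ptwo(\R^d)$, let $I(\kappa')$ be the infimum, over couplings $(X,W')$ of $\mu$ and $\kappa'$, of
\begin{equation}\label{eq:I}
\E H\big(\Law(X|W')\,\big|\,\hat\pi_{W'}\big)+\frac{\omega^2}{2(1-\omega)}\E\big|\E[W'|X]-\hat{\bar w}(X)\big|^2 .
\end{equation}
Then $I\ge0$, and $I(\hat\kappa)=0$ by Corollary~\ref{cor:ident}. Let $J$ be the value of \eqref{eq:I} at the pair $(X,W)$ of the bridge from $\mu$ to $\rho$. By \eqref{eq:means},
\[
J=\E H(\pi_W|\hat\pi_W)+\tfrac12(1-\omega)\E|y(X)-\hat y(X)|^2 .
\]

\begin{lemma}\label{lem:I}
Let $W'$ and $\Delta$ be square-integrable functions of $Z$.
\begin{enumerate}
\item[(a)] $\E|h|^2\le K\omega J$ and $\E\|D^2\chi(W)\|_F^2\le K\omega^2J$.
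\item[(b)] $I(\kappa')\ge J-\int\chi\,d(\kappa'-\kappa)$ for every $\kappa'\in\Ptwo(\R^d)$.
\item[(c)] The function $a\mapsto I(\Law(W'+a\Delta))-K\omega a^2\E|\Delta|^2$ is concave on $\R$.
\item[(d)] $|I(\Law(W+\Delta))-J+\E\,h\cdot\Delta|\le K\omega\E|\Delta|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $\nabla\chi(w)$ is the mean of $\omega y$ under $\pi_w$ minus the mean of $\omega\hat y$ under $\hat\pi_w$. The matrix $D^2\chi(w)$ is the corresponding difference of covariances. Since $\omega y$ and $\omega\hat y$ are bounded by $2r\delta$,
\[
|\nabla\chi(w)|+\delta^{-1}\|D^2\chi(w)\|_F\le K\omega\int|y-\hat y|\,d\pi_w+K\delta\|\pi_w-\hat\pi_w\|_{\rm TV}.
\]
Square, integrate and use Pinsker's inequality.

(b) The first term of \eqref{eq:I} is at least
\[
\E\log\frac{d\pi_{W'}}{d\hat\pi_{W'}}(X)=\E\big[\omega(y-\hat y)\cdot W'-(\Lambda-\hat\Lambda)-\chi(W')\big].
\]
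By convexity and \eqref{eq:means}, the second term is at least
\[
\tfrac12(1-\omega)\E|y-\hat y|^2-\omega\E(y-\hat y)\cdot(W'-\bar w).
\]
Both bounds are equalities at $(X,W)$. In their sum the terms linear in $W'$ cancel, which gives (b).

(c) When $W'$ is a function of $Z$, we may replace $\Law(X|W')$ by $\Law(X|Z)$ in \eqref{eq:I} and take the infimum over couplings $(X,Z)$. Indeed, the replacement can only increase the value, by convexity, and it changes nothing if $X$ and $Z$ are independent given $W'$. For a fixed coupling of finite value, the second derivative along $W'+a\Delta$ is
\[
\E\,\Delta^\top D^2\hat\ell(W'+a\Delta)\Delta+\frac{\omega^2}{1-\omega}\E|\E[\Delta|X]|^2\le K\omega\E|\Delta|^2 .
\]
An infimum of concave functions is concave.

(d) Take $W'=W$ and the coupling $(X,Z)$ of the bridge. Since $W$ and $Z$ determine each other, the value at $a=0$ is $J$. The derivative there is
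\[
\E\big(\nabla\hat\ell(W)-\omega\hat y\big)\cdot\Delta-\omega\E(y-\hat y)\cdot\Delta=-\E\,h\cdot\Delta,
\]
because $\E[\omega y(X)|W]=\nabla\ell(W)$. This proves the upper bound on $I$. The lower bound follows from (b) and $\|D^2\chi\|_F\le K\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:enc}}

Define
\[
\mathcal E(\rho)=H(\rho|\hat\rho)+\sum_i\lambda_iI_i\big((S_i)_\#\rho\big),\qquad
\sJ=\sum_i\lambda_iJ_i,\qquad\sF=\langle|\sigma-\bar h|^2\rangle .
\]
We show that $\mathcal E$ contracts at every step.

\paragraph{Part 1: dissipation.}
Let $\Delta_i=(S_i(Z^+)-S_i(Z))/s$, so that $|\Delta_i+\bar\zeta|\le K\delta|\bar\zeta|$. Consider
\[
f_i(a)=I_i\big(\Law(W_i+\zeta_i+a\Delta_i)\big)+a\,\E\,h_i\cdot\Delta_i .
\]
By Lemma~\ref{lem:I}(c) and then (d),
\[
\frac{f_i(s)-f_i(0)}s\le f_i(0)-f_i(-1)+K\omega\E|\Delta_i|^2\le K\omega\E(|\zeta_i|^2+|\Delta_i|^2).
\]
Averaging and using Lemma~\ref{lem:I}(a), we find
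\begin{equation}\label{eq:dI}
\frac1s\sum_i\lambda_i\big[I_i((S_i)_\#\rho^+)-I_i((S_i)_\#\rho)\big]\le\E\,\bar h\cdot\bar\xi+K\delta(\sD+\omega\sJ).
\end{equation}
Next apply Proposition~\ref{prop:step} with
\[
e_i=(\nabla\chi_i)\circ S_i-\sum_j\lambda_j(\nabla\chi_j)\circ S_j .
\]
By \eqref{eq:ell}, $\|De_i\|_F\le K\omega\le\delta$. By \eqref{eq:ell} and Lemma~\ref{lem:I}(a),
\[
\langle|e-(h-\bar h)|^2\rangle\le K\omega^2\sD,\qquad\langle\|De\|_F^2\rangle\le K\omega^2\sJ+K\omega^3\sD .
\]
So the right side of \eqref{eq:step} is at most $-\langle\sigma\cdot(\sigma-\bar h)\rangle+K\delta(\sD+\omega\sJ)$. Since $\E\,\bar h\cdot\bar\xi=\langle\bar h\cdot(\sigma-\bar h)\rangle$, adding \eqref{eq:dI} completes a square:
\begin{equation}\label{eq:diss}
\frac{\mathcal E(\rho^+)-\mathcal E(\rho)}s+t\big(H(\rho|\hat\rho)-\sH\big)\le-\sF+K\delta(\sD+\omega\sJ),\qquad0\le t\le\delta .
\end{equation}

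\paragraph{Part 2: the logarithmic Sobolev inequality.}
Put $\phi_j=\chi_j\circ S_j$ and $\phi=\sum_j\lambda_j\phi_j$, and let $\varpi\propto e^\phi\hat\rho$. By \eqref{eq:ell} and \eqref{eq:ref2}, $|\nabla\phi_j|\le(4r+1)\delta$ and $\nabla\phi_j$ is $K\omega$-Lipschitz. By \eqref{eq:ref3}, both $\hat\rho$ and $\varpi$ satisfy \eqref{eq:LSI} with $\alpha=\omega$ and $L=(6r+2)\delta$, hence with $c_\pi^2\le K/\omega$.

Since $\nabla\phi_j(U_j)=A_j(U_j)h_j$ and $U_i-U_j=\xi_j-\xi_i$,
\[
|\nabla\phi(U_i)-\bar h|\le K\sum_j\lambda_j\big(\delta|h_j|+\omega|\xi_i-\xi_j|\big).
\]
With \eqref{eq:score} and \eqref{eq:LSI}, this gives
\begin{equation}\label{eq:up}
\sum_i\lambda_iH(\nu_i|\varpi)\le\frac K\omega\sum_i\lambda_i\E|A_i(U_i)\sigma_i-\nabla\phi(U_i)|^2\le\frac K\omega\sF+K(\sD+\omega\sJ).
\end{equation}

For a lower bound, Jensen's inequality gives $H(\nu_i|\varpi)\ge H(\nu_i|\hat\rho)-\int\phi\,d(\nu_i-\hat\rho)$. Lemma~\ref{lem:I}(b) with $\kappa'=\hat\kappa_j$ gives $\int\phi_j\,d(\nu_j-\hat\rho)\le-J_j$. Moreover,
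\[
\sum_{i,j}\lambda_i\lambda_j\E\big[\phi_j(U_i)-\phi_j(U_j)\big]\le K\sqrt{\omega\sJ\sD}+K\omega\sD\le\tfrac12\sJ+K\omega\sD .
\]
Therefore
\begin{equation}\label{eq:low}
\sum_i\lambda_iH(\nu_i|\varpi)\ge\sH+\tfrac12\sJ-K\omega\sD .
\end{equation}
Finally, $\xi_i=(\sigma_i-\bar h)-(h_i-\bar h)$ gives $\sD\le2\sF+K\omega\sJ$. Combine this with \eqref{eq:up} and \eqref{eq:low}, and absorb the terms $K\omega\sJ$. We obtain
\begin{equation}\label{eq:coercive}
\sH+\sJ\le K\sF/\omega,\qquad\sD+\omega\sJ\le K\sF .
\end{equation}

\paragraph{Part 3: contraction.}
By \eqref{eq:coercive}, the right side of \eqref{eq:diss} is at most $-\sF/2$. Lemma~\ref{lem:I}(d) with $\Delta=\zeta_i$, together with \eqref{eq:coercive}, gives
\[
\sH+\sum_i\lambda_iI_i((S_i)_\#\rho)\le K_1\sF/\omega
\]
for some $1\le K_1\le\exp(C(1+r^2))$. Choosing $t=\omega/(2K_1)$ in \eqref{eq:diss} yields
\[
\mathcal E(\rho^+)\le\Big(1-\frac{s\omega}{2K_1}\Big)\mathcal E(\rho),\qquad s\omega=\eta/T .
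\]

It remains to compare $\mathcal E$ with the entropy. Apply Lemma~\ref{lem:I}(d) at $\hat\rho$, where $J_i=0$ and $h_i=0$, taking for $\Delta$ the optimal displacement from $\hat\kappa_i$ to $(S_i)_\#\rho$. With \eqref{eq:LSI}, we get
\[
I_i((S_i)_\#\rho)\le K\omega\Wt^2(\rho,\hat\rho)\le KH(\rho|\hat\rho).
\]
So $H(\cdot|\hat\rho)\le\mathcal E\le KH(\cdot|\hat\rho)$, and \eqref{eq:main} follows with $\renc=\hat\rho$.

Every minimizer is a fixed point of finite entropy, and therefore equals $\hat\rho$. The bound on $\Wt$ is \eqref{eq:LSI} in the original units. Since $p$ has quadratic growth, $H(\rho^0|\hat\rho)$ is finite. For $\rho^0=\gamma_0$, the relative Fisher information is at most $(2r+1)^2\omega$ by \eqref{eq:ref3}, so $H(\rho^0|\hat\rho)\le K$. \qed

\subsection{Proof of Corollary~\ref{cor:particles}}

The initial clouds converge almost surely in $\Wt$, and the mean-field iterates have densities. By induction on $k$, it suffices to prove the following claim for a single input $\mu$. Suppose that $Z_n\to Z$ in $L^2$ and that $Z$ has a density. Let $W_n$ be the hidden state of the bridge to $\Law Z_n$, and let $g$ be the potential of the bridge to $\Law Z$. Then $\E[W_n|Z_n]\to W:=\nabla g^*(Z)$ in $L^2$.

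Realize the optimal triples $(X_n,Y_n,Z_n)$ on one space with $Z$. By \eqref{eq:semiT}, $\limsup_n\SBB(\mu,\Law Z_n)\le\SBB(\mu,\Law Z)$. In particular $Z_n-W_n$ is bounded in $L^2$. Put $Y_n'=Y_n+\E[Z-Z_n|X_n]$. The proof of \eqref{eq:semiT} shows that $(X_n,Y_n',Z)$ is a minimizing sequence for $\SBB(\mu,\Law Z)$.

Let $W_n'=Y_n'-X_n+y(X_n)$. The last two terms of \eqref{eq:gap} tend to zero. The first gives $\Law(X_n,W_n')\to\Law(X,W)$ in total variation. The second gives $W_n'\to W$ in probability, since the convex function $w\mapsto g(w)-w\cdot Z$ almost surely has the unique minimizer $W$. Hence the triples $(X_n,Y_n',Z)$ converge in law to the optimal triple. The two terms of \eqref{eq:static} are lower semicontinuous and their sum converges, so each converges. Thus $|Y_n'-Z|^2$ is uniformly integrable, and $W_n'\to W$ in $L^2$.

Convergence in total variation and uniform integrability give $\E[W_n'|X_n=\cdot\,]\to\bar w$ in $L^2(\mu)$. It follows that $m_n\to m$, and then $y_n\to y$ by \eqref{eq:means}. So $W_n-W_n'\to0$ in $L^2$. Finally, $\E[W|Z_n]\to W$, because $W$ is an $L^2$ limit of bounded continuous functions of $Z$. \qed

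\section{PROOFS FOR THE MARKOVIAN AND DECODER SCHEMES}\label{app:other}

\subsection{Proof of Theorem~\ref{thm:mar}}

Let $Z\sim\rho$ have a density. Put $W=\nabla g_1^*(Z)$ and
\[
\Theta=q-b\,v_{g_2}=(1-b)q+b\,\Phi_{g_2}^* .
\]
Then \eqref{eq:mar} reads $Z^+=Z+s\lambda_1(W-\nabla\Theta(Z))$. We use $\tilde g=\Theta^*$ as a dual certificate for the first bridge. The constant $K_b$ may change from line to line.

\paragraph{Part 1: bounds on $\Theta$.}
Almost everywhere, $\nabla g_2$ lies in the support of $\mu_2$. So $\Phi_{g_2}$ is finite and smooth, with
\[
D^2\Phi_{g_2}(y)=(1-\omega)I+\omega^2\operatorname{Cov}(\kappa_y^{g_2}).
\]
For a unit vector $e$, integration by parts under $\kappa_y^{g_2}$ gives
\[
(1+\omega)\operatorname{Var}(w\cdot e)=1+\operatorname{Cov}(w\cdot e,\partial_eg_2),
\]
whence $\operatorname{Var}(w\cdot e)\le(1+r\sqrt\theta)^2$. Thus $D^2\Phi_{g_2}\preceq(1+c)I$ with $c=\omega(1+2r^2)$. The hypothesis says that $(b-1)c\le1/2$. Consequently
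\begin{equation}\label{eq:Theta}
\frac1{4(1+r^2)}I\preceq\frac{1-(b-1)c}{1+c}I\preceq D^2\Theta\preceq(1+b\omega)I .
\end{equation}
The integration by parts behind \eqref{eq:means} now gives, for every $z$, the formula $\nabla\Theta(z)=(1+b\omega)z-b\omega\,m_2(z)$. Here $m_2(z)=\int\nabla g_2\,d\kappa^{g_2}_{y_2(z)}$ lies in the convex hull of the support of $\mu_2$. With $a=b\omega/(1+b\omega)$, inversion gives
\[
\nabla\tilde g(w)=(1-a)w+a\,m_2(\nabla\tilde g(w)).
\]
So each $\kappa_y^{\tilde g}$ satisfies \eqref{eq:LSI} with $\alpha=\omega+a$ and $L=ar\sqrt\theta$. Since $L^2/\alpha\le br^2$, we have $c_\pi^2\le K_b/\omega$.

\paragraph{Part 2: the gradient controls the gap.}
For any $\rho'$, Lemma~\ref{lem:gap} gives
\begin{align*}
\SBB(\mu_1,\rho')&\ge b\int v_{g_2}\,d\rho'-\int v_{\tilde g}\,d\mu_1,\\
\SBB(\rho',\mu_2)&\ge\SBB(\rho,\mu_2)-\int v_{g_2}\,d(\rho'-\rho).
\end{align*}
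In the resulting lower bound for $\Bmar(\rho')$, the terms containing $\rho'$ cancel. Now apply \eqref{eq:gap} to the optimal triple of the first bridge, with the potential $\tilde g$ and the function $y_1$. We obtain
\[
\frac{\Bmar(\rho)-\min\Bmar}{\lambda_1}\le\E H\big(\kappa^{g_1}_{y_1(X)}\,\big|\,\kappa^{\tilde g}_{y_1(X)}\big)+\E\big[\tilde g(W)+\Theta(Z)-W\cdot Z\big].
\]
By \eqref{eq:LSI}, the first term is at most $(K_b/\omega)\E|Z-\nabla\tilde g(W)|^2$. By \eqref{eq:Theta}, $\nabla\tilde g$ is $4(1+r^2)$-Lipschitz, and $Z=\nabla\tilde g(\nabla\Theta(Z))$. This bounds both terms, and gives
\begin{equation}\label{eq:PL}
\Bmar(\rho)-\min\Bmar\le\frac{\lambda_1K_b}\omega\,\E|W-\nabla\Theta(Z)|^2 .
\end{equation}

\paragraph{Part 3: descent.}
Since $s\le1$ and $\lambda_1+\lambda_2\omega\le1$, Lemma~\ref{lem:semi} gives
\[
\Bmar(\rho^+)-\Bmar(\rho)\le-\frac1{2s}\E|Z^+-Z|^2=-\frac{s\lambda_1^2}2\E|W-\nabla\Theta(Z)|^2 .
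\]
Together with \eqref{eq:PL}, this is the claimed contraction. The update is the gradient of $(q-s\lambda_1\Theta)+s\lambda_1g_1^*$. The first summand is convex by \eqref{eq:Theta}, and the second has an invertible Hessian $\rho$-a.e. So $\rho^+$ has a density, and the argument can be iterated.

The last display also shows that $\Wt(\rho^{k+1},\rho^k)$ decays geometrically. The limit is a minimizer, because $\SBB$ is lower semicontinuous in each marginal \cite{NNIA}. \qed

\subsection{Proof of Proposition~\ref{prop:dec}}

In our units $a=n\sqrt\theta\ge1$. Let $\rho$ be symmetric and supported in $\{|x|\le\sqrt\theta/n\}$. By uniqueness, the potential $g$ of the bridge from $\rho$ to $\mu$ is even. Also $|g'|\in\{0,a\}$ almost everywhere. The map $y$ is odd and $2$-Lipschitz, so $|y(x)|\le2|x|$ and $\omega|y(x)|a\le2$ on the support of $\rho$.

Write $\E_0$ for expectation with $W\sim\kappa_0^g$. For $w>a$, the logarithmic derivative of this density is at most $a-w$. Hence $(|W|-a)_+$ is stochastically dominated by the absolute value of a standard Gaussian. It follows that
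\[
1\le\E_0\cosh(\omega yW)\le C,\qquad\E_0\sinh^2(\omega yW)\le C(\omega ya)^2 .
\]
We have $\kappa_y^g=e^{\omega yw}\kappa_0^g/\E_0\cosh(\omega yW)$, and the set $\{g'\ne0\}$ is symmetric. Therefore
\[
n^{-6}=\int\kappa^g_{y(x)}(g'\ne0)\,\rho(dx)\ge\kappa^g_0(g'\ne0)/C .
\]
By the Cauchy--Schwarz inequality,
\[
|m(x)|\le\big|\E_0[g'(W)\sinh(\omega yW)]\big|\le Can^{-3}\cdot\omega|y|a\le C|x|/n .
\]
For large $n$ this is at most $|x|/2$. By \eqref{eq:means}, the update is $x^+=(1-s\omega)x+s\omega\,m(x)$. It is odd and satisfies $|x^+|\le(1-s\omega/2)|x|$. By induction, $\rho^k\to\delta_0$.

It remains to show that $\delta_0$ is not optimal. The Gibbs variational principle gives
\[
\min_\kappa\Big\{H(\kappa|\gamma_0)+\int q(w-z)\,\kappa(dw)\Big\}=\tfrac12\log(1+\theta)+\frac{z^2}{2(1+\theta)} .
\]
For any admissible triple with $X=0$, the entropy $H(\Law Y|\gamma_0)$ equals $\E H(\Law(Y|Z)|\gamma_0)$ minus the mutual information of $Y$ and $Z$. The mutual information is at most the Shannon entropy of $\mu$, which is at most $n^{-6}(1+\log(2n^6))$. Thus
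\[
\SBB(\delta_0,\mu)\ge\tfrac12\log(1+\theta)+n^{-6}\Big(\frac{n^2}4-1-\log(2n^6)\Big).
\]
On the other hand, take $Z=X\sim\mu$, with $Y-X$ an independent centered Gaussian of variance $\theta/(1+\theta)$. This gives $\SBB(\mu,\mu)\le\frac12\log(1+\theta)$. For large $n$, we conclude that $\Bdec(\delta_0)>\Bdec(\mu)$. \qed

\end{document}
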